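\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Mt}{\mathcal{M}}
\newcommand{\CC}{\mathrm{CC}(\mathcal{S})}
\newcommand{\Next}{\mathrm{Next}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXPSPACE}{\mathsf{EXPSPACE}}
\newcommand{\seg}{\rightsquigarrow}

\title{Strong periodic detectability is NL-complete for unary-encoded one-counter nets and Ackermann-complete for labeled Petri nets}
\author{Claude}
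\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}
Zhang proved that strong periodic detectability (SPD) of finite-state automata can be verified in $\NL$, and strong periodic D-detectability (SPDD) in $\PSPACE$, even when deadlocks and divergence are allowed. We determine what becomes of these results when the automaton has unbounded counters without zero tests, again allowing deadlocks and divergence. With one counter and numbers written in unary, SPD is still in $\NL$, and hence is $\NL$-complete. With any number of counters, that is, for labeled Petri nets, SPD is decidable and Ackermann-complete. This lower bound holds already for bounded, deadlock-free nets without unobservable transitions. SPDD, in contrast, is undecidable with one counter and a specification consisting of a single pair of configurations.

\section{Introduction}

\subsection{Background}

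An observer of a discrete-event system sees a sequence of labels and keeps track of the set of states consistent with it, called the current-state estimate. The system is \emph{strongly periodically detectable} if, along every infinite run, the estimate returns to a singleton within a uniformly bounded number of observations \cite{SLY}. \emph{Strong periodic D-detectability} asks instead that the estimate return to a set containing none of a specified collection of pairs \cite{SL}.

For finite-state automata (FSAs) the complexity of both properties is known. Systems with buffers or unboundedly many jobs have infinitely many states and are usually modeled by labeled Petri nets (LPNs). Three difficulties then arise. First, the gaps between singleton estimates can be finite on every run and still have no common bound. Second, ambiguity over a long interval may be caused by unboundedly many competing runs, so following two runs is not enough. Third, the requirement that two markings differ is not preserved when tokens are added to one of them, and it must be checked after every observation.

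\subsection{Literature review on verification of periodic detectability}

\textbf{Results for finite-state systems}
Shu, Lin and Ying \cite{SLY} introduced SPD, and Shu and Lin \cite{SL} verified it in polynomial time. Masopust \cite{Mas} proved that SPD is $\NL$-complete, and Balun and Masopust \cite{BM} proved that SPDD is $\PSPACE$-complete. These papers work with deadlock-free and divergence-free systems (Assumption~\ref{as} below). The work closest to ours is that of Zhang \cite{Zh}, who obtained the $\NL$ and $\PSPACE$ upper bounds for all FSAs by characterizing the negations of the two properties. SPD has also been studied for finite automata with weights \cite{ZhW}, and for bounded Petri nets whose unobservable subnet is acyclic \cite{Lan1,Lan2}.

\textbf{Results for unbounded Petri nets}
Under Assumption~\ref{as}, Masopust and Yin \cite{MY} proved that strong detectability is decidable and $\EXPSPACE$-hard, and that weak detectability is undecidable. Zhang and Giua \cite{ZG} studied further non-periodic variants. A failure of strong detectability is witnessed by two runs that are compared once, at their end, so the method of \cite{MY} does not cover SPD. To our knowledge, decidability of SPD for unbounded nets had not been settled.

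\subsection{Contribution of the paper}

We prove the following results, none of which needs Assumption~\ref{as}.
\begin{enumerate}
\item SPD of one-counter nets with unary-encoded numbers is $\NL$-complete (Theorem~\ref{thm:ocn}). The $\NL$ theorem of \cite{Zh} is the case in which the counter is never used.
\item SPD of arbitrary LPNs is decidable in Ackermannian time, and in primitive recursive time for each fixed number of places (Theorem~\ref{thm:upper}). When the number of places is not fixed, the problem is Ackermann-complete, even for bounded nets (Theorem~\ref{thm:lower}).
\item SPDD of one-counter nets is undecidable, even for one specified pair of configurations (Theorem~\ref{thm:spdd}). Thus the $\PSPACE$ theorem of \cite{Zh} has no such extension.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\hline
 & SPD & SPDD\\\hline
FSAs & $\NL$-complete \cite{Mas,Zh} & $\PSPACE$-complete \cite{BM,Zh}\\
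one-counter nets & $\NL$-complete (Thm.~\ref{thm:ocn}) & undecidable (Thm.~\ref{thm:spdd})\\
LPNs & Ackermann-complete (Thm.~\ref{thm:lower}) & undecidable (Thm.~\ref{thm:spdd})\\\hline
\end{tabular}
\caption{Complexity without Assumption~\ref{as}. Numbers in one-counter nets are in unary.}
\end{table}

We start from an idea of \cite{Zh}: follow two runs, and allow the second to restart from the current state of the first. In a Petri net a restart copies a marking, which no transition can do. We therefore analyze the behavior on two levels. Between restarts we use a Karp--Miller construction \cite{KM} that also tracks the difference of the two markings. Across restarts we use the fact that adding the same tokens to both markings preserves their difference. For the lower bound, we show that restarts can be used to test reachability.

Section~\ref{sec:pre} fixes the model and lists the published results that we use. Section~\ref{sec:main} contains the proofs, and Section~\ref{sec:con} concludes.

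\section{Preliminaries}\label{sec:pre}

Vectors are ordered componentwise, and $\|\cdot\|$ is the maximum norm. We equip Petri nets with a finite control, so an \emph{LPN} is a tuple
\[
\Scal=(Q,d,T,X_0,\Sigma,\ell).
\]
Here $Q$ is a finite set of \emph{control states} and $d$ is the number of \emph{places} (or \emph{counters}). The set of \emph{configurations} is $X=Q\times\N^d$, and $X_0\subset X$ is a finite nonempty set of initial configurations. Each transition in the finite set $T$ has a source $p\in Q$, a target $q\in Q$ and vectors $a,b\in\N^d$. It leads from $(p,x)$ to $(q,x-a+b)$ whenever $x\ge a$. The labeling is $\ell:T\to\Sigma\cup\{\epsilon\}$, and transitions labeled $\epsilon$ are \emph{unobservable}. We write $|\Scal|$ for the size of the description of $\Scal$.

FSAs are the case $d=0$, and ordinary LPNs are the case $|Q|=1$. Replacing each control state by a place gives an ordinary LPN with the same behavior. A \emph{one-counter net} (OCN) is an LPN with $d=1$ whose numbers are written in unary. A net is \emph{bounded} if it has finitely many reachable configurations. Ignoring labels, and splitting each transition into a subtraction and an addition, gives a vector addition system with states (VASS).

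For $w\in\Sigma^*$, the \emph{estimate} $\Mt(w)$ is the set of configurations reached from $X_0$ by runs labeled $w$. We call $w$ \emph{ambiguous} if $|\Mt(w)|\ge2$. Words $w_0,w_1,\dots$ are \emph{consecutive} if each extends the previous one by one letter.

For $c=(q,x)$ we put $c+v=(q,x+v)$, and we write $c\le c'$ if $c'=c+v$ for some $v\in\N^d$. A configuration is \emph{viable} if an infinite run starts from it, and \emph{divergent} if an infinite unobservable run starts from it. Any run from $c$ can be repeated from any $c'\ge c$, so both properties are upward closed.

\begin{assumption}\label{as}
Every reachable configuration enables some transition, and no reachable configuration is divergent.
\end{assumption}

Our algorithms do not use this assumption. The nets in Theorems~\ref{thm:lower} and~\ref{thm:spdd} satisfy it.

Let $F_0(x)=x+1$ and $F_{k+1}(x)=F_k^{x+1}(x)$, where the exponent denotes iteration. The Ackermann class consists of the problems decidable in time $F_m(m)$, with $m$ a primitive recursive function of the input size. Hardness for this class refers to primitive recursive reductions \cite{Sch}. We use the following published results.

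\begin{fact}[\cite{Hab}]\label{f:rep}
Whether a VASS has a run from a given configuration that visits a given control state infinitely often is decidable in exponential space.
\end{fact}

A sequence $v_0,v_1,\dots$ is \emph{bad} if there are no $i<j$ with $v_i\le v_j$. Bad sequences in $\N^r$ are finite by Dickson's lemma. We need only the following weak form of the length function theorem.

\begin{fact}[\cite{FFSS,SS}]\label{f:len}
There is a constant $\kappa$ such that, for all $k,r\ge1$ and $n\ge r+2$, every bad sequence $v_0,\dots,v_L$ in $\N^r$ with $\|v_i\|\le F_k^i(n)$ for all $i$ satisfies $L\le F_{k+\kappa r}(n)$.
\end{fact}

\begin{fact}\label{f:reach}
VASS reachability is Ackermann-hard \cite{CO,Ler}. From an instance one can compute in elementary time a number $n$ such that the target, if reachable, is reachable in at most $F_n(n)/2$ steps \cite[Property~5.2]{LS}.
\end{fact}

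\begin{fact}\label{f:nl}
When numbers are written in unary, the following problems are in $\NL$:
\begin{enumerate}
\item[(a)] reachability in VASS with two counters \cite{ELT};
\item[(b)] reachability in one-counter automata with zero tests \cite{CCHPW};
\item[(c)] unboundedness of a given counter in VASS with a fixed number of counters \cite{Dem}.
\end{enumerate}
\end{fact}

Part (c) is the unary case of the bound on witnesses in \cite[Sections~3 and~4]{Dem}. A witness there is a path with marked cycles, at most one per counter, subject to sign conditions on the effects of the cycles and on the counter values. In fixed dimension its length is polynomial in the number of control states and the largest update. It can therefore be guessed and checked in logarithmic space.

\begin{fact}[\cite{Hoo}]\label{f:hooper}
It is undecidable whether a Turing machine runs forever from some control state and some infinite tape content.
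\end{fact}

\section{Main results}\label{sec:main}

\subsection{Preliminary results}

The two definitions below are those of \cite{SL,Zh}, with configurations in the role of states.

\begin{definition}[SPD]
An integer $k\ge1$ is a \emph{period} of $\Scal$ if every finite prefix of every infinite run from $X_0$ can be extended along that run, by fewer than $k$ observations, to a prefix whose label $w$ satisfies $|\Mt(w)|=1$. The net is \emph{strongly periodically detectable} if it has a period.
\end{definition}

\begin{definition}[SPDD]
Let $T_{\rm spec}\subset X\times X$. \emph{Strong periodic D-detectability with respect to $T_{\rm spec}$} is defined in the same way, with $|\Mt(w)|=1$ replaced by $(\Mt(w)\times\Mt(w))\cap T_{\rm spec}=\emptyset$.
\end{definition}

By \cite{Zh}, an FSA violates SPD exactly when some ambiguous estimate contains a divergent state, or there is a reachable cycle of ambiguous estimates. This criterion fails with one counter.

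\begin{example}
Take control states $p,q,q'$ and the initial configuration $(p,0)$. Label $a$ loops at $p$ and adds $1$, and it leads from $q$ and $q'$ to $p$ without changing the counter. Label $b$ leads from $p$ to both $q$ and $q'$ without changing the counter, and it loops at $q$ and $q'$ subtracting $1$. A generated word is ambiguous exactly when it ends in $b$. No run ends in $b^\omega$, so there is no cycle of ambiguous estimates, and there is no divergence. Yet $a^mb^{m+1}$ has $m+1$ consecutive ambiguous prefixes, so SPD fails.
\end{example}

We use the standard \emph{self-composition} $\CC$; see \cite{MY,Zh,ZG}. Its \emph{states} are pairs of configurations, and its set of initial states is $X_0\times X_0$. An \emph{observable move} fires one observable transition in each component, both with the same label. An \emph{unobservable move} fires an unobservable transition in one component. Thus $(c,c')$ is reachable if and only if $c$ and $c'$ lie in a common estimate. The state $(c,c')$ is \emph{separated} if $c\ne c'$.

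A \emph{round} is an observable move followed by finitely many unobservable moves. A \emph{restart} replaces $(c,c')$ by $(c,c)$. A \emph{chain of length $k$} is a sequence of states $s_0,\dots,s_k$ such that
\begin{itemize}
\item $s_0$ is reachable in $\CC$;
\item for $i\ge1$, the state $s_i$ is separated and is obtained from $s_{i-1}$ by a round, possibly preceded by a restart;
\item the left component of $s_k$ is viable.
\end{itemize}
Every state of a chain is reachable in $\CC$ and has a viable left component.

Write $c\seg e$ if a nonempty sequence of rounds, each ending in a separated state, leads from $(c,c)$ to a state with left component $e$. Adding the same vector to both components preserves moves and separation. Hence
\begin{equation}\label{eq:shift}
c\seg e\quad\Longrightarrow\quad c+v\seg e+v\qquad(v\in\N^d).
\end{equation}

\subsection{Verifying strong periodic detectability of Petri nets}

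We begin with the negation of SPD. The backward choice of competing runs in the next proof is the argument used for FSAs in \cite{Zh}.

\begin{proposition}\label{prop:neg}
An LPN $\Scal$ violates SPD if and only if at least one of the following holds.
\begin{enumerate}
\item[(i)] Some reachable separated state of $\CC$ has a divergent left component.
\item[(ii)] There are arbitrarily long chains without restarts.
\item[(iii)] There are arbitrarily long sequences $c_0\seg\cdots\seg c_k$ with $c_0$ reachable and $c_k$ viable.
\end{enumerate}
If (i) fails and the lengths in (ii) and (iii) are at most $K$ and $H$ respectively, then $K(H+1)+2$ is a period.
\end{proposition}

\begin{proof}
``if'': Under (i), some infinite run reaches an ambiguous estimate and produces no further observation. So there is no period.

Under (ii) or (iii) there are arbitrarily long chains. Take one of length $k$. Choose $w_0$ so that $\Mt(w_0)$ contains both components of $s_0$, and let $w_i$ be $w_{i-1}$ followed by the label of the $i$th round. By induction, $\Mt(w_i)$ contains both components of $s_i$, so $w_1,\dots,w_k$ are ambiguous. The left components lie on a single run from $X_0$, which extends to an infinite run. Its prefix labeled $w_1$ shows that $k$ is not a period.

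``only if'': It suffices to prove the last assertion. Suppose that (i) fails and that $k\ge2$ is not a period. Take an infinite run and a prefix witnessing this, and let $w_0$ be the label of the prefix. If fewer than $k-1$ observations followed, the run would diverge inside an ambiguous estimate, giving (i). So the label of the run has consecutive ambiguous prefixes $w_0,\dots,w_{k-1}$.

For $i<k-1$, let $c_i$ be the last configuration of the run at which the label is $w_i$. Let $c_{k-1}$ be the first at which it is $w_{k-1}$. We choose $c_i'\in\Mt(w_i)\setminus\{c_i\}$ backwards, starting with an arbitrary $c'_{k-1}$. Given $c_i'$, some $e\in\Mt(w_{i-1})$ leads to $c_i'$ by a transition carrying the last letter of $w_i$, followed by unobservable transitions. If $e\ne c_{i-1}$, put $c'_{i-1}=e$. Otherwise choose any $c'_{i-1}\in\Mt(w_{i-1})\setminus\{c_{i-1}\}$ and insert a restart. The states $(c_i,c_i')$ then form a chain of length $k-1$.

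Cut this chain at its restarts. Each piece is a chain without restarts, so it has length at most $K$. The pieces that follow restarts give a sequence as in (iii), so there are at most $H$ of them. Thus $k-1\le K(H+1)$.
\end{proof}

To decide these conditions we extend the construction of Karp and Miller \cite{KM} by one entry, which records the difference of the two markings. The effect of iterating a loop on this difference is also used in \cite{MY}.

An \emph{abstract configuration} is an element of $Q\times(\N\cup\{\omega\})^d$. An \emph{abstract state} is a triple $\hat s=(\hat c,\hat c',\delta)$ consisting of two abstract configurations and some $\delta\in\Z^d\cup\{\infty\}$. Its \emph{entries} are the $2d$ counters and $\delta$, and an entry is \emph{infinite} if it is $\omega$ or $\infty$. We regard a state $((p,x),(q,y))$ of $\CC$ as having the last entry $y-x$. Moves act on abstract states by updating the finite entries. Infinite entries stay infinite, and $\omega$ satisfies every enabling condition.

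A state \emph{matches} $\hat s$ if it has the same control states and agrees with all finite entries of $\hat s$. It is an \emph{$m$-approximation} of $\hat s$ if, in addition, its other entries have norm at least $m$. The same terms apply to configurations.

We call $\hat s$ \emph{separated} if its control states differ or $\delta\ne0$. An abstract state matched by a separated state is separated. Conversely, every $1$-approximation of a separated abstract state is separated.

An abstract configuration is \emph{viable} if some matching configuration is viable. In that case all its $m$-approximations are viable for large $m$. Viability is decidable in exponential space: add an initial phase that increments the $\omega$-counters freely, and use Fact~\ref{f:rep} to ask for an infinite run that leaves this phase. \emph{Divergent} abstract configurations are defined and recognized in the same way, using only unobservable transitions.

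A relation \emph{realizes} a pair $(\hat s,\hat r)$ if for every $m$ there is an $m'$ such that every $m'$-approximation of $\hat s$ is related to some $m$-approximation of $\hat r$. Realizations compose. Since each move changes each entry by a bounded amount, we also have the following.
\begin{quote}
$(*)$ Let a finite sequence of moves be enabled at $\hat s$, and let $m\in\N$. For $m'$ large enough, the sequence is enabled at every $m'$-approximation of $\hat s$, and it passes through $m$-approximations of the corresponding abstract states.
\end{quote}

For a set $\Theta$ of moves, the graph $G(\hat s,\Theta)$ is obtained from a tree with root $\hat s$, built as follows. A node equal to one of its proper ancestors is not expanded; in the graph it is identified with that ancestor. For every other node and every $\theta\in\Theta$ enabled there, compute the result $\hat s'$ of $\theta$. Then look on the branch for a node $\hat r\ne\hat s'$ that has the same control states and the same infinite entries as $\hat s'$, and whose counters are at most those of $\hat s'$. If there is one, choose one and \emph{accelerate} $\hat s'$:
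\begin{itemize}
\item replace by $\omega$ every counter that is larger than in $\hat r$;
\item replace $\delta$ by $\infty$ if it differs from the last entry of $\hat r$.
\end{itemize}
The result, accelerated or not, is the $\theta$-child of the node. Every acceleration creates a new infinite entry.

For the complexity estimates, fix $N=2^{O(|\Scal|)}$ larger than $2d+4$, $|Q|^2$, $|X_0|^2$, the number of moves, and twice every number in $\Scal$. Call a function of $n\ge N$ \emph{moderate} if it is at most $F_{O(d+1)}(n)$, with an absolute constant in the index. Moderate functions are closed under composition and exponentiation. They are also closed under iteration a moderate number of times, because
\[
F_k^{F_k(n)}(n)\le F_{k+1}(F_k(n))\le F_{k+2}(n).
\]
We apply these operations only a constant number of times.

\begin{lemma}\label{lem:km}
The graph $G(\hat s,\Theta)$ is finite and has the following properties.
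\begin{enumerate}
\item[(a)] If $s$ matches $\hat s$ and a sequence of moves from $\Theta$ leads from $s$ to $s'$, then this sequence labels a path from the root to a node matched by $s'$.
\item[(b)] For every node $\hat r$, reachability by moves from $\Theta$ realizes $(\hat s,\hat r)$.
\item[(c)] If the finite entries of $\hat s$ have norm at most $n\ge N$, then the time to construct the graph and the norms of its finite entries are moderate in $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A move enabled at a state is enabled at every abstract state that it matches. Matching is preserved by the move and by acceleration.

(b) It suffices to realize each edge of the tree. Without acceleration this is $(*)$. Suppose that $\hat s'$ is accelerated using $\hat r$, and let $\pi$ be the sequence of moves from $\hat r$ to $\hat s'$. No acceleration occurs inside $\pi$, since both ends have the same infinite entries. So $\pi$ has nonnegative effect on the finite counters and can be iterated from $\hat s'$.

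After $j$ iterations, every counter that is to become $\omega$ is at least $j$. If $\delta$ is to become $\infty$, it has changed by $j\Delta$ for a fixed integer vector $\Delta\ne0$, so its norm is at least $j-\|\delta\|$. The other finite entries are unchanged. Given $m$, choose $j$ so that the new infinite entries have norm at least $m$, and apply $(*)$ to the move on the edge followed by $\pi^j$.

(c) Split a branch into at most $2d+2$ stretches on which the set of infinite entries is constant. Suppose that a node is at least an earlier node of its stretch on all counters, with the same control states. It was not accelerated, so the two nodes are equal and the branch ends there. Hence each stretch, without its last node, is a bad sequence.

We view this sequence in $\N^{2d+2}$ by dropping $\delta$, writing $0$ for $\omega$, and encoding the $i$th pair of control states as $(i,|Q|^2-i)$. A move changes the norm of each finite entry, including $\delta$, by at most $N$. So Fact~\ref{f:len} applies with $k=1$. The length of a stretch and its finite entries are therefore moderate in the entries of its first node. Iterating at most $2d+2$ times bounds the height of the tree and all finite entries. Each node has at most $N$ children, so the size is moderate too.
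\end{proof}

\begin{theorem}\label{thm:upper}
There is a constant $\gamma$ such that SPD of any LPN $\Scal$ with $d$ places can be verified in time $F_{\gamma(d+1)}(2^{\gamma|\Scal|})$. If SPD holds, this number is also a period.
\end{theorem}

\begin{proof}
We check the conditions of Proposition~\ref{prop:neg} in order, and stop as soon as one holds. Let $G$ be the disjoint union of the graphs $G(s,\Theta)$ for $s\in X_0\times X_0$, where $\Theta$ is the set of all moves. Let $K$ be the number of nodes of $G$. By Lemma~\ref{lem:km}, every reachable state matches a node of $G$, and every node has reachable $m$-approximations for all $m$.

\emph{Condition (i).} By these two properties, (i) holds if and only if $G$ has a separated node with a divergent left component.

\emph{Condition (ii).} Let $G'$ be the graph whose vertices are the separated nodes of $G$ with viable left components. It has an edge wherever a round labels a path of $G$ between two such nodes. By Lemma~\ref{lem:km}(a), a chain without restarts of length greater than $K$ gives a cycle in $G'$.

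Conversely, a cycle in $G'$ gives a closed walk in $G$. This walk contains no acceleration, because infinite entries never become finite. Apply $(*)$ to any number of repetitions of the walk, starting from a sufficiently good reachable approximation of its first node. All rounds end in separated states and the last left component is viable, so we obtain arbitrarily long chains without restarts. Hence (ii) holds if and only if $G'$ has a cycle. If it has none, chains without restarts have length at most $K$.

\emph{Condition (iii), assuming that (ii) fails.} Let $\Theta_{uo}$ be the set of unobservable moves. For an abstract configuration $\hat c$, put $Z_0=\{(\hat c,\hat c,0)\}$. Let $Z_{i+1}$ consist of the separated nodes of all graphs $G(\hat s',\Theta_{uo})$, where $\hat s'$ results from an element of $Z_i$ by one observable move. Let $\Next(\hat c)$ be the finite set of viable left components of elements of $Z_1\cup\dots\cup Z_K$. It has two properties.
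\begin{enumerate}
\item[(N1)] If $c$ is reachable and matches $\hat c$, and $c\seg e$ with $e$ viable, then $e$ matches an element of $\Next(\hat c)$.
\item[(N2)] For every $\hat e\in\Next(\hat c)$, the relation $\seg$ realizes $(\hat c,\hat e)$.
\end{enumerate}
For (N1), the rounds witnessing $c\seg e$ form a chain without restarts. So there are at most $K$ of them, and Lemma~\ref{lem:km}(a) applies to each. For (N2), note that $(c,c)$ is an $m$-approximation of $(\hat c,\hat c,0)$ whenever $c$ is an $m$-approximation of $\hat c$. Compose $(*)$ and Lemma~\ref{lem:km}(b) round by round, requiring at least a $1$-approximation at the end of each round. Only unobservable moves are iterated, so no additional rounds are created.

Now build a forest. Its roots are the left components of the nodes of $G$, and the children of $\hat c$ are the elements of $\Next(\hat c)$. A node $\hat e$ is \emph{closing} if it has a proper ancestor $\hat c\le\hat e$ with the same $\omega$-counters. Closing nodes are not expanded. Along a branch the set of $\omega$-counters can only grow. So the branch splits into at most $d+1$ stretches, each of which is bad apart from its last node. Hence the forest is finite. Let $H$ be its height.

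If there is no closing node, then by (N1) every sequence as in (iii) is matched by a path from a root. Its length is then at most $H$, and (iii) fails.

Suppose that $\hat e$ is closing, with ancestor $\hat c$. By (N2) there are configurations $c$ and $e$, matching $\hat c$ and $\hat e$, such that $e$ is viable and $c\seg^+e$. Here $\seg^+$ is the transitive closure of $\seg$. Write $e=c+v$ with $v\in\Z^d$. The vector $v$ is nonnegative on the finite counters of $\hat c$.

By (N2) and the choice of the roots, $\hat c$ has reachable $m$-approximations for all $m$. Given $k\ge1$, we can therefore choose a reachable $c^*$ with $c^*+jv\ge c$ for all $0\le j<k$. By \eqref{eq:shift},
\[
c^*\seg^+c^*+v\seg^+\cdots\seg^+c^*+kv.
\]
The last configuration is at least $e$, so it is viable. Thus (iii) holds if and only if there is a closing node.

\emph{Complexity.} By Lemma~\ref{lem:km}(c), the number $K$ and the cost of checking (i) and (ii) are moderate in $N$. Computing $\Next(\hat c)$ iterates the construction of that lemma $K$ times. So its cost and its finite counters are moderate in any $n\ge N$ that bounds the finite counters of $\hat c$. Fact~\ref{f:len} therefore applies to each stretch of the forest, with $k=O(d+1)$ and $r=d+2$. It follows that $H$ and the cost of building the forest are moderate in $N$. Finally, if SPD holds, then $K(H+1)+2$ is a period by Proposition~\ref{prop:neg}.
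\end{proof}

The lower bound uses two known ideas. One is the weak computation of $F_n$ by a bounded net \cite{MM}. The other is a finite budget that each faulty simulation reduces, as in hardness proofs for lossy and reset systems \cite{Sno}. Here a competing run, which is repeatedly discarded and created afresh, plays the role of a reset.

\begin{theorem}\label{thm:lower}
Verifying SPD of LPNs is Ackermann-complete. Hardness holds for bounded, deadlock-free, ordinary LPNs with one initial marking and no unobservable transitions.
\end{theorem}

\begin{proof}
Membership is Theorem~\ref{thm:upper}. For hardness, take a VASS $V$ and ask whether $(p_f,0)$ is reachable from $(p_0,0)$. After a routine elementary transformation, $p_0\ne p_f$, no transition leaves $p_f$, and each transition changes at most one counter, by $\pm1$. Let $n\ge1$ be given by Fact~\ref{f:reach}. We build a net $\Scal$ that violates SPD exactly when the target is reachable.

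\emph{Generating a budget.} The first part of $\Scal$ has places $g_0,\dots,g_n,f,f'$ and control states $o$ and $\alpha_k,\beta_k$ for $0\le k<n$. It starts in $o$ with $g_n=1$, $f=n$ and all other places empty. Its transitions, each with a label of its own, are
\[
\begin{array}{ll@{\qquad}ll}
o\to o:& g_0-1,\ f+1; & o\to\alpha_k:& g_{k+1}-1,\ g_k+1;\\
\alpha_k\to\alpha_k:& f-1,\ f'+1,\ g_k+1; & \alpha_k\to\beta_k:&\text{no change};\\
\beta_k\to\beta_k:& f'-1,\ f+1; & \beta_k\to o:&\text{no change}.
\end{array}
\]
Every excursion from $o$ is finite, and every return to $o$ decreases $(g_n,\dots,g_0)$ lexicographically. So this part has no infinite run. By K\H{o}nig's lemma it is bounded; let $B$ bound the values of $f$.

In state $o$ with $f=x$ and $f'=0$, one token of $g_k$ can be spent to obtain $f=F_k(x)$, leaving the other places unchanged. This is clear for $k=0$, and it follows by induction because a token of $g_{k+1}$ can be replaced by $x+1$ tokens of $g_k$. Hence $o$ is reachable with $f=F_n(n)$.

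\emph{Simulating $V$.} Add places $u,z$ and a vector $y$ of places for the counters of $V$. For each control state $p$ of $V$, add control states $p$ and $p'$. The states $p'$ are called \emph{primed}, and all other control states of $\Scal$ are \emph{unprimed}. The \emph{cost} of a transition of $V$ is $2$ plus the sum of its updates, so it lies in $\{1,2,3\}$. Add the following transitions.
\begin{itemize}
\item Label $\#$ leads from each of $o$ and $p_f$ to each of $p_0$ and $p_0'$, and changes no place.
\item For a transition $t$ of $V$ from $p$ to $q$, label $t$ leads from $p$ to $q$ and moves $\mathrm{cost}(t)$ tokens from $f$ to $u$. It also leads from $p'$ to $q'$, where it does the same, applies the update of $t$ to $y$, and adds $2$ to $z$.
\item Label $\rho$ loops at $p_f$ and moves one token from $u$ to $f$. It also loops at $p_f'$, where it does the same and subtracts $1$ from $z$.
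\item Every control state of $\Scal$ has an idle loop with a label of its own.
\end{itemize}
The net is deadlock-free. After the first $\#$, the sum $f+u$ is constant and at most $B$. Hence at most $B$ transitions of $V$ are simulated before the next $\#$. Since $y$ and $z$ are zero in unprimed configurations, the net is bounded.

Every estimate contains at most one unprimed and at most one primed configuration. Indeed, every label other than $\#$ acts deterministically and preserves the kind of a configuration. Label $\#$ is disabled in primed configurations, and it turns the unprimed one into one of each kind.

Suppose that the target of $V$ is reachable. Take a run $\pi$ to it with $2|\pi|\le F_n(n)$. Its updates sum to zero, so its total cost is $2|\pi|$. After producing $f=F_n(n)$, the net can generate
\[
\bigl(\#\,\pi\,\rho^{2|\pi|}\bigr)^\omega .
\]
Both kinds of configuration are present after each of these letters, so SPD fails.

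Suppose that the target is unreachable. Consider consecutive ambiguous words $w_0,\dots,w_k$ and the $k$ letters appended to $w_0$. Idle labels and labels of the first part give singleton estimates, so they do not occur. A factor without $\#$ therefore has the form $\pi\rho^j$, where $\pi$ is a path of $V$ and $|\pi|,j\le B$.

If such a factor lies between two successive letters $\#$, then $\pi$ leads from $p_0$ to $p_f$. The primed configuration survives the whole factor. So $\pi$ is a run of $V$ from $(p_0,0)$ to some $(p_f,y)$, and $j\le2|\pi|$. Since $y\ne0$, the factor reduces $f$ in the unprimed configuration by
\[
2|\pi|+\textstyle\sum_i y_i-j\ \ge\ 1 .
\]
Thus at most $B$ factors lie between successive letters $\#$, and $k\le(B+2)(2B+1)$. As there are no unobservable transitions, SPD holds.

The reduction is elementary, and the Ackermann class is closed under complement. Replacing control states by places gives an ordinary LPN.
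\end{proof}

\begin{remark}
The least period can itself be Ackermannian. Use the construction with any $n$, and let the only transition of $V$ be a loop at $p_0$ with zero effect. The resulting net has $O(n)$ places and transitions and satisfies SPD, but every period exceeds $F_n(n)/2$.
\end{remark}

\subsection{Verifying strong periodic detectability of one-counter nets}

Let $\Scal$ be an OCN with $n$ control states. Let $W\ge1$ bound all its numbers, including the initial counter values, and put $h=2nW$. For $q\in Q$, let $\mu_q$ be the least $x$ for which $(q,x)$ is viable, and $\nu_q$ the least $x$ for which it is divergent. The value is $\infty$ if there is no such $x$. A \emph{cycle} of a run is a nonempty factor that begins and ends in the same control state. A cycle with nonnegative effect can be repeated forever.

\begin{lemma}\label{lem:one}
The following hold.
\begin{enumerate}
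\item[(a)] A run that rises more than $nW$ above its initial counter value contains a cycle with positive effect.
\item[(b)] Each $\mu_q$ and $\nu_q$ is at most $h$ or is $\infty$. These values are computable in logarithmic space with an $\NL$ oracle.
\item[(c)] If $y\le h$ and $(q,y)$ is not viable, then every run from $(q,y)$ has fewer than $R=n(h+nW+1)$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The run attains a new maximum more than $n$ times, hence twice in the same control state.

(b) An infinite run contains a cycle with nonnegative effect. One of the simple cycles into which it decomposes also has nonnegative effect. A shortest path from $q$ to that simple cycle, followed by one turn around it, has fewer than $2n$ steps. So it can be fired from $(q,h)$, which is therefore viable.

By (a), a configuration $(q,x)$ with $x\le h$ is viable if and only if some finite run from it, with counter at most $h+(n+1)W$, contains a cycle with nonnegative effect. This can be checked in $\NL$, and we try all $x\le h$. For $\nu_q$, use only unobservable transitions.

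(c) Such a run cannot repeat a configuration, and by (a) its counter is at most $h+nW$.
\end{proof}

We define two graphs of polynomial size.
\begin{itemize}
\item The vertices of $G_{\rm low}$ are the reachable viable configurations with counter at most $h$. There is an edge from $c$ to $e$ if $c\seg e$ has a witness in which the left counter never exceeds $h$.
\item The vertices of $G_{\rm high}$ are the control states $q$ such that $\mu_q<\infty$ and $(q,x)$ is reachable for arbitrarily large $x$. There is an edge from $p$ to $q$ if $p\seg q$ holds in the FSA obtained from $\Scal$ by erasing the counter.
\end{itemize}

\begin{proposition}\label{prop:ocn}
An OCN violates SPD if and only if condition (i) or one of the following holds.
\begin{enumerate}
\item[(iv)] Some state $((q,x),(q,y))$ with $\mu_q\le x<y$ is reachable in $\CC$.
\item[(v)] There are arbitrarily long chains without restarts in which the two control states of $s_i$ differ for every $i\ge1$.
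\item[(vi)] $G_{\rm low}$ or $G_{\rm high}$ has a cycle.
\end{enumerate}
\end{proposition}

\begin{proof}
``if'': Condition (i) is covered by Proposition~\ref{prop:neg}. Under (iv), an infinite run from $(q,x)$ can be copied from $(q,y)$. The two counters always differ, so all subsequent estimates are ambiguous. Condition (v) implies (ii), and a cycle in $G_{\rm low}$ implies (iii).

Consider a cycle through $q$ in $G_{\rm high}$, repeated any given number of times. The corresponding moves can be fired from a reachable $(q,x)$ with $x$ large enough, leaving a left counter of at least $\mu_q$. Every round ends with different control states. So (iii) holds.

``only if'': Suppose that SPD fails and that (i) and (iv) fail. Since $\CC$ is symmetric, the failure of (iv) means that
\begin{equation}\label{eq:dom}
\text{no reachable state }((q,x),(q,y))\text{ has }x\ne y\text{ and }x,y\ge\mu_q.
\end{equation}
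By Proposition~\ref{prop:neg}, condition (ii) or (iii) holds.

Assume (ii), and take a chain $s_0,\dots,s_k$ without restarts, with $k>R$. Suppose that $s_i=((q,x),(q,y))$ for some $i\ge1$. Then $x\ge\mu_q$ and $x\ne y$, so \eqref{eq:dom} gives $y<\mu_q\le h$. By Lemma~\ref{lem:one}(c), $k-i<R$. Deleting the last $R$ rounds therefore leaves a chain of the kind required in (v).

Assume (iii). Put $i=n(h+1)$, and take $c_0\seg\cdots\seg c_{i+n}$ with $c_0$ reachable and $c_{i+n}$ viable. Fix witnesses for these steps. If the left counter never exceeds $h$ between $c_0$ and $c_i$, then $c_0,\dots,c_i$ is a walk in $G_{\rm low}$ that repeats a vertex.

Otherwise some run from $X_0$ to $c_i$ exceeds $h\ge W+nW$. By Lemma~\ref{lem:one}(a) it contains a cycle with positive effect. Iterating this cycle shows that $c_i+m$ is reachable for arbitrarily large $m$. Hence the control states of $c_i,\dots,c_{i+n}$ are vertices of $G_{\rm high}$.

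Fix such an $m\ge h$, and add $m$ to both counters in the witnesses for $c_i\seg\cdots\seg c_{i+n}$. Every round now ends in a reachable separated state whose left component is viable and whose counters are both at least $h$. By \eqref{eq:dom} and Lemma~\ref{lem:one}(b), its control states differ. Erasing the counters gives a walk with $n$ edges in $G_{\rm high}$, which repeats a vertex.
\end{proof}

\begin{theorem}\label{thm:ocn}
Verifying SPD of one-counter nets with unary-encoded numbers is $\NL$-complete. Deadlocks and divergence are allowed.
\end{theorem}

\begin{proof}
Hardness holds already for FSAs \cite{Mas}. For membership we check the conditions of Proposition~\ref{prop:ocn}. Since $\NL$ is closed under complement \cite{Imm}, an $\NL$ algorithm can recompute $\mu_q$ and $\nu_q$ whenever it needs them, and can call other $\NL$ tests as subroutines.

\emph{Conditions (i) and (iv).} For each pair of control states, the required counter values form a set of the form
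\[
\{(x,y):x\ge a\},\qquad\{(x,y):x\ge a,\ x\ne y\}\qquad\text{or}\qquad\{(x,y):a\le x<y\},
\]
with $a\le h$, or the empty set. Each is a union of $O(h)$ sets $b+\N v_1+\N v_2$ with $\|b\|\le h+1$ and $v_1,v_2\in\{(1,0),(0,1),(1,1)\}$. To test whether $\CC$ reaches one of these, append a phase that subtracts $b$ once and $v_1,v_2$ any number of times, and ask whether it can end with both counters zero. Fact~\ref{f:nl}(a) applies.

\emph{Condition (v).} Build a VASS with four counters, of which the first two simulate $\CC$. At some point it enters a second phase, in which it simulates only rounds that end with different control states. It increments the third counter after each such round. At the end of a round whose left control state $p$ has $\mu_p<\infty$, it may subtract $\mu_p$ from the first counter and enter a final state. There a loop moves tokens from the third counter to the fourth. Condition (v) holds exactly when the fourth counter is unbounded, so Fact~\ref{f:nl}(c) applies.

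\emph{Condition (vi).} A cycle can be guessed vertex by vertex, so it suffices to recognize vertices and edges in $\NL$. Vertices of $G_{\rm low}$ are recognized by Fact~\ref{f:nl}(b) and Lemma~\ref{lem:one}(b). For a vertex $q$ of $G_{\rm high}$, add an exit from $q$ to a loop that moves the counter into a new one, and use Fact~\ref{f:nl}(c). An edge of $G_{\rm high}$ is a reachability question in a finite graph of polynomial size.

For an edge of $G_{\rm low}$, use a one-counter automaton with zero tests. Its control stores the left configuration, the right control state and $\min(y,h+1)$, where $y$ is the right counter. Its counter stores the rest of $y$. This automaton has polynomial size, and it can test separation after each round because the left counter is at most $h$. Fact~\ref{f:nl}(b) applies.
\end{proof}

\begin{remark}
Zero tests cannot be allowed in Theorem~\ref{thm:ocn}, by a standard product argument. Given a deterministic two-counter machine, take two disjoint copies of its control graph, both initial, and label each transition by its name. Let copy $i$ perform only the operations and tests on counter $i$. This is a one-counter automaton with zero tests. Its ambiguous words are exactly the prefixes of the computation of the machine, so it satisfies SPD if and only if the machine halts.
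\end{remark}

\subsection{Verifying strong periodic D-detectability}

For SPD, one competing run at a time suffices. For SPDD, many runs can matter simultaneously, and together they can store the contents of a stack.

\begin{theorem}\label{thm:spdd}
SPDD is undecidable for one-counter nets. This holds even for deadlock-free nets with one initial configuration and no unobservable transitions, and with $T_{\rm spec}$ consisting of one pair of configurations.
\end{theorem}

\begin{proof}
A \emph{two-stack machine} $A$ is a finite directed graph whose edges carry operations $\mathrm{push}_i(a)$ or $\mathrm{pop}_i(a)$, where $i\in\{1,2\}$ and $a$ is a stack symbol. The operation $\mathrm{pop}_i(a)$ is executable only if $a$ is on top of stack $i$. Computations may start at any node with any finite stack contents.

It is undecidable whether $A$ has arbitrarily long computations. Indeed, by compactness, a Turing machine runs forever from some state and tape if and only if it has arbitrarily long computations. Storing the two halves of the tape on the stacks simulates each step by at most four operations, so Fact~\ref{f:hooper} applies.

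Given $A$, we construct an OCN. Its control states are the nodes of $A$, the pairs $(i,a)$, and two further states $r_1,r_2$. Its labels are the edges of $A$, two labels $\lambda_1,\lambda_2$, and \emph{loading labels} $[i,a,v']$, where $v'$ is a node. We regard $[i,a,v']$ as pushing $a$ on stack $i$. The initial configuration is $(v_0,0)$ for an arbitrary node $v_0$. The transitions are listed below, and only those in the last item change the counter.
\begin{itemize}
\item For each edge $e$ from $v$ to $v'$, label $e$ leads from $v$ to $v'$ and to $r_1$. If $e$ carries $\mathrm{push}_i(a)$, it also leads from $v$ to $(i,a)$ and to $r_2$. If $e$ carries $\mathrm{pop}_i(a)$, it also leads from $(i,a)$ to $r_2$.
\item Label $[i,a,v']$ leads from every node to $v'$ and to $(i,a)$.
\item Label $\lambda_1$ loops at $r_1$, and label $\lambda_2$ loops at $r_2$.
\item Every edge label and every loading label loops at every state $(i,a)$. The loop adds $1$ if the label pushes on stack $i$, subtracts $1$ if it pops stack $i$, and otherwise has no effect.
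\end{itemize}
The net is deadlock-free. Put $T_{\rm spec}=\{((r_1,0),(r_2,0))\}$, and call a word \emph{confusing} if its estimate contains both of these configurations. SPDD fails if and only if there are arbitrarily long sequences of consecutive confusing words.

Call $w$ \emph{coherent} if $\Mt(w)$ contains $(v,0)$ for a node $v$. This node is unique, and prefixes of coherent words are coherent. A coherent word determines two stacks: start with empty stacks, perform its pushes, and let each pop remove the top symbol, if there is one, whatever that symbol is. By induction on the length of a coherent word $w$,
\[
((i,a),j)\in\Mt(w)\iff\text{stack $i$ has the symbol $a$ at depth $j$},
\]
where the top has depth $0$.

A confusing word cannot end in $\lambda_1$, $\lambda_2$ or a loading label. For an edge $e$, we have $(r_1,0)\in\Mt(we)$ exactly when $w$ is coherent and $e$ leaves its node. In that case $(r_2,0)\in\Mt(we)$ exactly when $e$ is a push, or is a pop whose symbol is on top of the relevant stack. So $we$ is confusing if and only if $w$ is coherent and $e$ is executable at the node and stacks determined by $w$.

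Hence $k$ consecutive confusing words give a computation of $A$ of length $k$. Conversely, take such a computation. Loading labels can set up its initial node and stack contents, with an extra bottom symbol so that at least one of them is used. Its edges then give $k$ consecutive confusing words. Thus SPDD fails if and only if $A$ has arbitrarily long computations.
\end{proof}

\section{Conclusion}\label{sec:con}

The $\NL$ bound of \cite{Zh} for SPD extends from FSAs to unary-encoded one-counter nets, with deadlocks and divergence allowed. For arbitrary LPNs, SPD is decidable and Ackermann-complete. SPDD with respect to a pair of configurations is undecidable as soon as one counter is present. For each fixed number $d\ge2$ of places, Theorem~\ref{thm:upper} gives a primitive recursive algorithm for SPD, but we have not determined the exact complexity.

\end{document}
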